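# The Price of Monotonic Policy Improvement in Entropy-regularized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, how many additional samples are needed to learn a near-optimal policy when no state may lose value. We study discounted MDPs with $S$ states, $A$ actions, effective horizon $H$, entropy weight $\tau\ge0$ and a generative model. Reaching accuracy $\varepsilon$ monotonically costs the unconstrained minimax rate plus
$$\tilde\Theta\Big(\frac{SH^3}{\varepsilon^2}\min\Big\{S,\,H,\,\frac{\varepsilon}{\tau}\Big\}\Big)$$
samples. Without regularization the total is $\tilde\Theta(SH^3(A+\min\{S,H\})/\varepsilon^2)$, so monotonicity can cost a full factor of the horizon. Entropy regularization lowers this price and removes it once $\tau\ge\varepsilon$. The upper bound comes from an algorithm that mixes any two policies state by state. The mixture is nowhere worse than the first policy and nowhere more than $\varepsilon$ worse than the second.

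## Introduction

Reinforcement learning (RL) is hard to use in a running system if a policy update can make the system worse. A higher average return is not always enough, because an update can help in most situations and do harm in others. One would like each new policy to be at least as good as the previous one, from whichever state it takes over.

Dynamic programming has this property. With a known model, policy iteration never lowers the value of any state (Howard 1960), and neither does its entropy-regularized version (Haarnoja et al. 2018). With estimated values the guarantee is lost and policies oscillate (Bertsekas 2011; Wagner 2011).

Conservative methods counter oscillation by mixing the new policy with the old one (Kakade and Langford 2002; Pirotta et al. 2013). Zhu and Matsubara (2020) proposed that entropy regularization makes such guarantees tractable, and derived a mixing coefficient from the expected policy advantage. These works give sufficient conditions for improvement. They leave open how much data monotonic improvement requires, and whether entropy regularization reduces that amount.

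In this paper we answer both questions for finite discounted MDPs with a generative model. The table shows the minimax sample complexity, up to logarithms, for a fixed number of actions and $S\ge H$.

| Entropy weight | Unconstrained (known) | Monotonic (this paper) |
|---|---|---|
| $\tau\le\varepsilon/H$ | $SH^3/\varepsilon^2$ | $SH^4/\varepsilon^2$ |
| $\varepsilon/H\le\tau\le\varepsilon$ | $SH^3/\varepsilon^2$ | $SH^3/(\varepsilon\tau)$ |
| $\tau\ge\varepsilon$ | $SH^3/(\varepsilon\tau)$ | $SH^3/(\varepsilon\tau)$ |

We first review related work and fix the setting. The algorithm and its guarantee come next, followed by the matching lower bound and a discussion. The proofs are collected in the Appendix.

## Related Work

Conservative and safe policy iteration (Kakade and Langford 2002; Pirotta et al. 2013; Metelli et al. 2021), trust-region methods (Schulman et al. 2015) and the method of Zhu and Matsubara (2020) control the return from a given initial distribution. So does batch improvement over a baseline (Petrik, Ghavamzadeh, and Chow 2016; Laroche, Trichelair, and Tachet des Combes 2019). We keep the mixture update of this literature, with a state-dependent coefficient as in Metelli et al. (2021), and require improvement at every state.

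The closest guarantee is that of Confident Approximate Policy Iteration (Weisz et al. 2022), which never lowers any state's value. It needs all action values to accuracy of order $\varepsilon/H$ in each of $\tilde O(H)$ iterations. With rollouts, one such evaluation takes $\tilde O(SAH^5/\varepsilon^2)$ samples. The monotonicity technique of Sidford et al. (2018) makes lower bounds on the values increase, but not the values themselves.

Without a monotonicity requirement, the minimax rate is known both for $\tau=0$ (Azar, Munos, and Kappen 2013; Sidford et al. 2018; Li et al. 2020) and, in terms of the number of state-action pairs, for $\tau>0$ (Liu 2026). We use these algorithms as black boxes.

Several of our tools have precedents. Lemma 3 is an error-tolerant form of policy switching (Chang, Givan, and Chong 2004). Theorem 4 uses a smoothed maximum of value functions, as in the composition of control laws (Todorov 2009). Random thresholds are standard in replicable estimation (Impagliazzo et al. 2022). Lemma 6 uses the total-variance argument of Azar, Munos, and Kappen (2013) and variance reduction as in Sidford et al. (2018). Like Liu (2026), it sums the variance of the estimation error along trajectories.

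## Preliminary

### Entropy-regularized Reinforcement Learning

An MDP has $S$ states, $A\ge2$ actions, known rewards $r(s,a)\in[0,1]$, an unknown kernel $P$ and a discount factor $\gamma\in[1/2,1)$. Let $H=1/(1-\gamma)$ and $0\le\tau\le1/\log A$. One *sample* is a draw from $P(\cdot|s,a)$ at a pair chosen by the learner.

Policies are stationary and may be stochastic. A policy $\pi$ has transition matrix $P_\pi$, and we write
$$r_\pi(s)=\sum_a\pi(a|s)\big(r(s,a)-\tau\log\pi(a|s)\big)\in[0,2],\qquad T^\pi f=r_\pi+\gamma P_\pi f .$$
The matrix $G_\pi=(I-\gamma P_\pi)^{-1}$ is nonnegative with row sums $H$. The value of $\pi$ is $V^\pi=G_\pi r_\pi$, and $V^*=\max_\pi V^\pi$. For $\tau=0$ these are the ordinary values.

Inequalities between functions hold at every state, and $\|\cdot\|$ is the maximum norm. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides powers of $\log(SAH^2/(\varepsilon\delta))$.

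### Monotonic Policy Improvement

Let $\varepsilon\in(0,H]$. Define $N_{\rm free}(\varepsilon,\delta)$ as the least worst-case expected number of samples needed to output, with probability $1-\delta$, a policy with $V^\pi\ge V^*-\varepsilon$. Define $N_{\rm mono}(\varepsilon,\delta)$ in the same way for a learner that is given a policy $\pi_0$ and must achieve
$$V^\pi\ge V^{\pi_0}\quad\text{and}\quad V^\pi\ge V^*-\varepsilon. \tag{1}$$
Any sequence of monotonic updates from $\pi_0$ to an $\varepsilon$-optimal policy achieves (1). Throughout,
$$m=\min\{S,H,\varepsilon/\tau\},\qquad \varepsilon/0=\infty .$$

We use two known facts. The first follows by iterating the monotone contraction $T^\pi$.

**Lemma 1.** *If $T^\pi W\ge W$, then $V^\pi\ge W$.*

**Lemma 2** (Li et al. 2020 for $\tau=0$; Liu 2026, Corollary 1, for $\tau>0$). *We have $N_{\rm free}(\varepsilon,\delta)=\tilde O(SAH^3\varepsilon^{-2}\min\{1,\varepsilon/\tau\})$.*

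Liu's objective with a uniform reference policy differs from ours by a constant. The additive term $SAH$ in that result is dominated in our parameter range.

## Proposed Method

Let $\pi_0$ be the current policy and $\pi_1$ a candidate. Write $V_i,P_i,G_i$ for the quantities of $\pi_i$, and let $D=V_1-V_0$. We look for coefficients $\zeta(s)\in[0,1]$ such that
$$\pi_\zeta(\cdot|s)=(1-\zeta(s))\,\pi_0(\cdot|s)+\zeta(s)\,\pi_1(\cdot|s)$$
has value at least $\max\{V_0,V_1-\varepsilon\}$. We give two deterministic rules for choosing $\zeta$, and then implement them with samples.

### Improvement by Switching

The first rule follows the candidate where it is better by a margin $\theta$.

**Lemma 3.** *Let $\theta>0$ and $\zeta(s)\in\{0,1\}$. Suppose $D\ge\gamma\theta$ where $\zeta=1$, and $D\le\theta$ where $\zeta=0$. Then $V^{\pi_\zeta}\ge\max\{V_0,V_1-\theta\}$.*

*Proof.* See the Appendix.

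States near the threshold must be resolved to accuracy $\theta/H$. The reason is that a trajectory may cross the threshold about $H$ times and lose a little at each crossing.

### Improvement by Entropy-aware Mixing

When $\tau>0$, mixing two different policies gains entropy, and this gain can pay for estimation errors. Fix a state $s$, omit it from the notation, and write $P_af=\sum_{s'}P(s'|s,a)f(s')$ for an action $a$. We measure the disagreement of the two policies by
$$\Delta=\sum_a\frac{(\pi_1(a)-\pi_0(a))^2}{\max\{\pi_0(a),\pi_1(a)\}},\qquad 0/0=0 .$$

Let $Y_0=V_0$ and $Y_1=V_1-\theta$. For a *base* index $b\in\{0,1\}$, let $o=1-b$ be the other index. Split $\pi_o$ into an overlap with $\pi_b$ and an excess:
$$\nu(a)=\min\{\pi_o(a),\tfrac32\pi_b(a)\},\qquad e(a)=\pi_o(a)-\nu(a).$$
Define
$$\Gamma_b=(Y_o-Y_b)-\gamma\sum_a\nu(a)P_a(Y_o-Y_b). \tag{2}$$
This is the advantage of one step of $\pi_o$ when the overlap is continued with $\pi_b$ and the excess with $\pi_o$.

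**Theorem 4.** *There is an absolute constant $c_1>0$ with the following property. Let $\tau,\theta,x,\kappa>0$ satisfy $x\le c_1\tau$ and $\kappa\le c_1\min\{x,\theta\}$. Let $B$ be a set of states, and suppose that:*

*[1] outside $B$, $|D-\theta|\ge13x$;*

*[2] on $B$, an estimate $\hat D$ satisfies $|\hat D-D|\le x$;*

*[3] for $b=0,1$ there are estimates $\underline\Gamma_b$ and functions $k_b\ge0$ such that $G_bk_b\le\kappa$ everywhere and*
$$\Gamma_b-\tau\Delta/40-k_b\;\le\;\underline\Gamma_b\;\le\;\Gamma_b\quad\text{on }B .$$

*Outside $B$, set $\zeta=\mathbf 1\{D>\theta\}$. At a state of $B$, take $b=\mathbf 1\{\hat D>\theta+3x\}$ and $\beta=(\tau\Delta+\theta/H)/20$, and set*
$$\pi_\zeta=\begin{cases}\frac13\pi_b+\frac23\pi_o&\text{if }\underline\Gamma_b+\beta\ge0,\\ \pi_b&\text{otherwise.}\end{cases}$$
*Then*
$$V^{\pi_\zeta}\;\ge\;V_0+\tfrac13(D-\theta)_+ .$$

*Proof.* See the Appendix.

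One update therefore recovers a third of the available gain above $\theta$ at every state, whatever the horizon. The functions $k_b$ need not be known to the learner. Only their discounted sums along trajectories must be small.

### Algorithm for Monotonic Improvement

A *rollout* of $\pi$ runs as follows. At each visited state $s$ it stops with probability $1-\gamma$ and pays $Hr_\pi(s)$. Otherwise it takes one step of $\pi$. The payoff lies in $[0,2H]$ and has mean $V^\pi$, and the expected cost is at most $H$ samples.

#### Screening the States

Given a resolution $x\in(0,H]$, draw $\theta$ uniformly from $[\varepsilon/4,\varepsilon/2]$. At each state, use rollouts to estimate $D(s)$ to accuracy $\alpha=2^jx$, for $j=\lceil\log_2(H/x)\rceil,\dots,0$. Stop as soon as $|\hat D(s)-\theta|\ge14\alpha$. The states that never stop form the *band* $B$.

**Lemma 5.** *Screening takes $\tilde O\big(SH^3/(x\max\{x,\varepsilon\})\big)$ expected samples. With probability $1-\delta$, conditions [1] and [2] hold, the sign of $D-\theta$ is identified outside $B$, and $|D-\theta|<15x$ on $B$. For a fixed state, $|D-\theta|<15x$ has probability at most $120x/\varepsilon$.*

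*Proof.* See the Appendix.

#### Certifying the Band

Independent rollouts do not give condition [3] at the required cost, because their errors at neighboring states are unrelated and accumulate. We instead estimate the Bellman residuals of a pilot value function and propagate them through the chain. The resulting error varies little along trajectories. A minimum over independent repetitions then gives a lower confidence bound.

**Lemma 6.** *There are absolute constants $c_2,C_2>0$ such that, for $0<x\le c_2\tau$ and any set $B$, one can compute estimates that satisfy condition [3] with $\kappa=C_2x^2/\tau$, with probability $1-\delta$. The expected number of samples is $\tilde O(|B|H^3/x^2)$.*

*Proof.* See the Appendix.

#### Summary of the Algorithm

Below, $c_0$ is a small absolute constant.

> **Algorithm 1: Monotonic merging.** Input: $\pi_0,\pi_1,\varepsilon,\delta$.
>
> **If** $\min\{S,H\}\le\varepsilon/\tau$:
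> 1. Screen with $x=\varepsilon/(480\min\{S,H\})$. If $S<H$, repeat the screening until $B$ is empty.
> 2. Set $\zeta=1$ on $B$ and where $D>\theta$ was found, and $\zeta=0$ elsewhere. Return $\pi_\zeta$.
>
> **Otherwise** run lines 3–5 for $\lceil\log_{3/2}(4H/\varepsilon)\rceil$ rounds, then return $\pi_0$:
>
> 3. Screen with $x=c_0\sqrt{\tau\min\{\tau,\varepsilon\}}$.
> 4. Compute $\underline\Gamma_0,\underline\Gamma_1$ on $B$ by Lemma 6.
> 5. Replace $\pi_0$ by the policy $\pi_\zeta$ of Theorem 4.

**Theorem 7.** *For any two policies $\pi_0,\pi_1$, Algorithm 1 returns a state-dependent mixture $\pi$ of them such that, with probability $1-\delta$,*
$$V^\pi\ge\max\{V^{\pi_0},\,V^{\pi_1}-\varepsilon\}.$$
*It uses $\tilde O(mSH^3/\varepsilon^2)$ expected samples.*

*Proof.* See the Appendix.

## Matching Lower Bound

### Setting

The hard MDP consists of chains. At each chain state the agent either continues or exits to a loop whose value is hard to estimate. Continuing is slightly better, so a near-optimal policy must continue for many steps. At the last state where it continues with high probability, little gain remains to cover an error. The learner must therefore know the exit value at that state very accurately.

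### Results

**Theorem 8.** *There is an absolute constant $c>0$ such that the following hold for $S\ge4$, $\varepsilon\le c$ and $\delta\le1/100$.*

*(a) $N_{\rm mono}(\varepsilon,\delta)\ge c\,mSH^3/\varepsilon^2$. This holds even if $\pi_0$ is uniform and every state is allowed to lose $\varepsilon/m$.*

*(b) $N_{\rm free}(\varepsilon,\delta)\ge cSH^3\varepsilon^{-2}\min\{1,\varepsilon/\tau\}$. If $\tau=0$, then $N_{\rm free}(\varepsilon,\delta)\ge cSAH^3/\varepsilon^2$.*

*Proof.* See the Appendix.

Part (b) is essentially known (Azar, Munos, and Kappen 2013; Liu 2026). We include it so that all bounds use the same conventions. Together with Theorem 7, we obtain the main result.

**Theorem 9.** *Under the conditions of Theorem 8,*
$$\max\Big\{N_{\rm free}(\varepsilon,\delta),\;c\,\frac{mSH^3}{\varepsilon^2}\Big\}\le N_{\rm mono}(\varepsilon,\delta)\le N_{\rm free}\big(\tfrac\varepsilon2,\tfrac\delta2\big)+\tilde O\Big(\frac{mSH^3}{\varepsilon^2}\Big).$$
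*In particular:*

*(i) If $\tau=0$, then $N_{\rm mono}=\tilde\Theta\big(SH^3(A+\min\{S,H\})/\varepsilon^2\big)$.*

*(ii) For fixed $A$ and every admissible $\tau$, $N_{\rm mono}=\tilde\Theta\big(SH^3\min\{S,H,\varepsilon/\tau\}/\varepsilon^2\big)$.*

*(iii) If $\tau\ge\varepsilon$, then $N_{\rm mono}(\varepsilon,\delta)=\tilde O(N_{\rm free}(\varepsilon/2,\delta/2))$ for every $A$.*

*(iv) From any initial policy, one can generate an infinite sequence of policies that, with probability $1-\delta$, never loses value at any state and becomes $\varepsilon$-optimal for every $\varepsilon$. The expected cost of reaching accuracy $\varepsilon$ is $\tilde O\big(SH^3\varepsilon^{-2}(A\min\{1,\varepsilon/\tau\}+m)\big)$.*

*Proof.* See the Appendix.

## Discussion and Conclusion

We determined the sample cost of recovering the statewise guarantee of exact policy iteration. The result makes the role of entropy precise. When entropy is part of the objective, it lowers the price of monotonicity, and for $\tau\ge\varepsilon$ it removes it. When the ordinary return must improve, the case $\tau=0$ applies, and regularization inside the algorithm cannot avoid the extra term.

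The lower bound relies on asking one stationary policy to improve at all states. For a single initial distribution, accepting or rejecting the candidate takes only $\tilde O(H^3/\varepsilon^2)$ samples.

Our results concern finite MDPs with a simulator in which the candidate can be tried, and we report no experiments. The optimal rates with function approximation or with purely on-policy data are not addressed. For $\tau>0$ we also leave open the exact dependence of the unconstrained term on $A$.

## References

Azar, M. G.; Munos, R.; and Kappen, H. J. 2013. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.

Bertsekas, D. P. 2011. Approximate policy iteration: A survey and some new methods. *Journal of Control Theory and Applications* 9.

Chang, H. S.; Givan, R.; and Chong, E. K. P. 2004. Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems* 14.

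Feige, U. 2006. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing* 35.

Haarnoja, T.; Zhou, A.; Abbeel, P.; and Levine, S. 2018. Soft actor-critic. *ICML*.

Howard, R. A. 1960. *Dynamic Programming and Markov Processes*. MIT Press.

Impagliazzo, R.; Lei, R.; Pitassi, T.; and Sorrell, J. 2022. Reproducibility in learning. *STOC*.

Kakade, S.; and Langford, J. 2002. Approximately optimal approximate reinforcement learning. *ICML*.

Kaufmann, E.; Cappé, O.; and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.

Laroche, R.; Trichelair, P.; and Tachet des Combes, R. 2019. Safe policy improvement with baseline bootstrapping. *ICML*.

Li, G.; Wei, Y.; Chi, Y.; Gu, Y.; and Chen, Y. 2020. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*.

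Liu, A. 2026. Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480.

Metelli, A. M.; Pirotta, M.; Calandriello, D.; and Restelli, M. 2021. Safe policy iteration: A monotonically improving approximate policy iteration approach. *JMLR* 22.

Petrik, M.; Ghavamzadeh, M.; and Chow, Y. 2016. Safe policy improvement by minimizing robust baseline regret. *NeurIPS*.

Pirotta, M.; Restelli, M.; Pecorino, A.; and Calandriello, D. 2013. Safe policy iteration. *ICML*.

Schulman, J.; Levine, S.; Abbeel, P.; Jordan, M.; and Moritz, P. 2015. Trust region policy optimization. *ICML*.

Sidford, A.; Wang, M.; Wu, X.; Yang, L. F.; and Ye, Y. 2018. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.

Todorov, E. 2009. Compositionality of optimal control laws. *NeurIPS*.

Wagner, P. 2011. A reinterpretation of the policy oscillation phenomenon in approximate policy iteration. *NeurIPS*.

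Weisz, G.; György, A.; Kozuno, T.; and Szepesvári, C. 2022. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. *NeurIPS*.

Zhu, L.; and Matsubara, T. 2020. Ensuring monotonic policy improvement in entropy-regularized value-based reinforcement learning. arXiv:2008.10806.

## Appendix

### Proof of Lemma 3

Let $W=V_0$ where $\zeta=0$, and $W=V_1-\gamma\theta$ where $\zeta=1$. The hypotheses give $W\ge V_0$ and $W\ge V_1-\theta$ everywhere. Where $\zeta=0$, we have $T^{\pi_\zeta}W\ge T^{\pi_0}V_0=W$. Where $\zeta=1$, we have $T^{\pi_\zeta}W\ge T^{\pi_1}(V_1-\theta)=V_1-\gamma\theta=W$. Apply Lemma 1. ∎

### Two Auxiliary Lemmas

Write $\operatorname{Var}_bf=P_bf^2-(P_bf)^2$ and $\partial f=|P_1f-P_0f|$.

**Lemma 10.** *At every state and for either base $b$:*

*(a) $\sum_ae(a)\le3\Delta$ and $\sum_a(\nu(a)-\pi_b(a))^2/\pi_b(a)\le\frac32\Delta$.*

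*(b) $\partial f\le\sqrt{\tfrac32\Delta\operatorname{Var}_bf}+3\Delta(\max f-\min f)$.*

*(c) The entropy gain $\Xi=\operatorname{Ent}(\pi_\zeta)-(1-\zeta)\operatorname{Ent}(\pi_0)-\zeta\operatorname{Ent}(\pi_1)$ is at least $\zeta(1-\zeta)\Delta/2$.*

*Proof.* (a) Let $\Delta_a$ be the term of action $a$ in $\Delta$. If $\pi_o\le\frac32\pi_b$, then $e=0$ and $(\nu-\pi_b)^2/\pi_b\le\frac32\Delta_a$. Otherwise $\pi_o-\pi_b>\pi_o/3$. This gives $e\le\pi_o-\pi_b\le3\Delta_a$ and $(\nu-\pi_b)^2/\pi_b=\pi_b/4\le\pi_o/6\le\frac32\Delta_a$.

(b) Write
$$(P_o-P_b)f=\sum_a(\nu-\pi_b)(a)\,(P_af-P_bf)+\sum_ae(a)\,(P_af-P_bf).$$
Apply (a), Cauchy–Schwarz, and $\sum_a\pi_b(a)(P_af-P_bf)^2\le\operatorname{Var}_bf$.

(c) Between $\pi_0(a)$ and $\pi_1(a)$, the second derivative of $t\log t$ is at least $1/\max\{\pi_0(a),\pi_1(a)\}$. Sum the resulting strong convexity inequalities over $a$. ∎

The next lemma turns an error that is summable under one policy into a potential that works under both.

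**Lemma 11.** *If $k\ge0$ and $G_ik\le\kappa$, then there is a function $\psi$ with $0\le\psi\le9\kappa$ such that, for both $j=0$ and $j=1$,*
$$\gamma P_j\psi-\psi-3\,\partial\psi\;\ge\;4k-276\kappa\Delta-15\kappa/H .$$

*Proof.* Let $y=3\kappa-G_ik\in[2\kappa,3\kappa]$ and $\psi=y^2/\kappa\in[4\kappa,9\kappa]$. From $G_ik=k+\gamma P_iG_ik$ we get $P_iy-y\ge k-\kappa/H$. Hence
$$P_i\psi-\psi\ge\frac{\operatorname{Var}_iy+2y(P_iy-y)}{\kappa}\ge\frac{\operatorname{Var}_iy}{\kappa}+4k-\frac{6\kappa}{H}.$$
The map $y\mapsto y^2/\kappa$ is $6$-Lipschitz on $[2\kappa,3\kappa]$, so $\operatorname{Var}_i\psi\le36\operatorname{Var}_iy$. Lemma 10(b) gives
$$4\,\partial\psi\le4\sqrt{54\Delta\operatorname{Var}_iy}+60\kappa\Delta\le\operatorname{Var}_iy/\kappa+276\kappa\Delta .$$
Combine these two bounds with $\gamma P_j\psi\ge P_i\psi-\partial\psi-9\kappa/H$. ∎

### Proof of Theorem 4

**Step 1: the comparison function.** Apply Lemma 11 to $k_0$ and to $k_1$, and let $\psi$ be the sum of the two potentials. For $c_1\le1/18$ we have $0\le\psi\le x$. For both values of $b$,
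$$\gamma P_b\psi-\psi-3\,\partial\psi\ge4k_b-552\kappa(\Delta+1/H). \tag{3}$$
For $\lambda\in[0,1]$, let $q(\lambda)=9x(\lambda-\frac13)_+^2$ and define
$$W_\lambda=(1-\lambda)Y_0+\lambda Y_1+\lambda(1-\lambda)\psi-q(\lambda),\qquad W=\max_{\lambda\in[0,1]}W_\lambda .$$
Then $W\ge\max\{W_0,W_{1/3}\}\ge V_0+\frac13(D-\theta)_+$. Write $\pi=\pi_\zeta$. By Lemma 1, it suffices to prove $T^\pi W\ge W$.

**Step 2: locating the maximizer.** We have
$$\frac{dW_\lambda}{d\lambda}=D-\theta+(1-2\lambda)\psi-18x(\lambda-\tfrac13)_+ .$$
If $D-\theta\le-13x$, then $W=W_0$ at this state, and $T^{\pi_0}W\ge T^{\pi_0}W_0=W_0$. If $D-\theta\ge13x$, then $W=W_1=V_1-\theta-q(1)$ at this state, and $T^{\pi_1}W\ge T^{\pi_1}W_1\ge W_1$. This covers the states outside $B$.

Now fix $s\in B$. If $b=0$, then $D-\theta\le4x$, and a maximizer satisfies $\lambda\le2/3$. If $b=1$, then $D-\theta\ge2x$, and a maximizer satisfies $\lambda\ge1/3$. In both cases the maximizer puts a weight $\mu\le2/3$ on $Y_o$.

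Let $E=Y_o-Y_b$. Parametrized by the weight $t$ on $Y_o$, the family $W_\lambda$ reads
$$Y_b+tE+t(1-t)\psi-\bar q(t),\qquad t\in[0,1]. \tag{4}$$
Here $\bar q(t)$ is $q(t)$ or $q(1-t)$. Thus $\bar q\ge0$, $|\bar q'|\le12x$, and $\bar q'$ is $18x$-Lipschitz.

**Step 3: a weight for each action.** Let $z\in\{0,2/3\}$ be the weight that $\pi$ puts on $\pi_o$ at $s$, and let $\bar z=\max\{z,\mu\}$. Define $\mu_a$ by
$$\pi(a)\mu_a=z\pi_o(a)+(\mu-z)\nu(a).$$
The right side lies in $[0,\pi(a)]$. For $z=0$ this follows from $\mu\nu\le\pi_b$, and for $z=2/3$ it follows from $\nu\le\pi_o$ and $\mu\le z$. So $\mu_a\in[0,1]$, where we take $\mu_a=\mu$ if $\pi(a)=0$.

The differences $\xi_a=\mu_a-\mu$ satisfy
$$\pi(a)\xi_a=\mu(1-z)\big(\pi_o(a)-\pi_b(a)\big)+(z-\mu)e(a). \tag{5}$$
If $z=0$, the right side equals $\mu(\nu-\pi_b)(a)$. If $z=2/3$, its absolute value is at most $\frac23|\pi_o-\pi_b|(a)$, and $\pi(a)\ge\frac13\max\{\pi_0(a),\pi_1(a)\}$. With Lemma 10(a), both cases give
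$$\Big|\sum_a\pi(a)\xi_a\Big|\le3\bar z\Delta,\qquad\sum_a\pi(a)\xi_a^2\le2\bar z\Delta. \tag{6}$$

**Step 4: the Bellman inequality.** After action $a$, bound $W$ from below by (4) with $t=\mu_a$. Use the identities
$$Y_0=r_{\pi_0}+\gamma P_0Y_0,\qquad Y_1=r_{\pi_1}-\theta/H+\gamma P_1Y_1,\qquad r_\pi=(1-\zeta)r_{\pi_0}+\zeta r_{\pi_1}+\tau\Xi .$$
They give
$$r_\pi+\gamma\sum_a\pi(a)P_a(Y_b+\mu_aE)=Y_b+zE+(\mu-z)\gamma\sum_a\nu(a)P_aE+\frac{\zeta\theta}{H}+\tau\Xi .$$
Subtracting $W(s)$, which is (4) at $t=\mu$, we obtain
$$T^\pi W-W\ge(z-\mu)\Gamma_b+\zeta\theta/H+\tau\Xi+I_\psi-I_q, \tag{7}$$
where
$$I_\psi=\gamma\sum_a\pi(a)\mu_a(1-\mu_a)P_a\psi-\mu(1-\mu)\psi,\qquad I_q=\gamma\sum_a\pi(a)\bar q(\mu_a)-\bar q(\mu).$$
Since $\bar q\ge0$, Taylor's theorem and (6) give $I_q\le54\bar zx\Delta$.

For $I_\psi$, expand $\mu_a(1-\mu_a)=\mu(1-\mu)+(1-2\mu)\xi_a-\xi_a^2$ and substitute (5). The sum in $I_\psi$ becomes
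$$\mu(1-\mu)P_b\psi+\mu\big[(1-\mu)z+(1-2\mu)(1-z)\big](P_o-P_b)\psi+\sum_a\big[(1-2\mu)(z-\mu)e(a)-\pi(a)\xi_a^2\big]P_a\psi .$$
The coefficient of $(P_o-P_b)\psi$ has absolute value at most $\mu\le3\mu(1-\mu)$. The last sum is at least $-5\bar zx\Delta$. Therefore
$$I_\psi\ge\mu(1-\mu)\big(\gamma P_b\psi-\psi-3\,\partial\psi\big)-5\bar zx\Delta .$$
Now use (3) and $4(1-\mu)\ge1$. For an absolute constant $C$,
$$I_\psi-I_q\ge\mu k_b-C\bar z(x\Delta+\kappa/H)\ge\mu k_b-\bar z\beta/2, \tag{8}$$
provided that $c_1\le1/(40C)$.

**Step 5: the two outcomes of the test.** If $z=0$, then $\bar z=\mu$. Condition [3] gives
$$\Gamma_b\le-\beta+\tau\Delta/40+k_b\le k_b-\beta/2 .$$
So (7) and (8) give $T^\pi W-W\ge0$.

If $z=2/3$, then $\Gamma_b\ge-\beta$ and $\zeta\in\{1/3,2/3\}$. By Lemma 10(c),
$$T^\pi W-W\ge-\tfrac23\beta+\frac{\theta}{3H}+\frac{\tau\Delta}{9}-\tfrac13\beta\ge\tfrac{20}{9}\beta-\beta\ge0 .$$
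This completes the proof. ∎

### Conventions for the Sampling Proofs

Let $\iota=C\log(SH^2/(\varepsilon\delta))$ for a large absolute constant $C$. Every estimate uses fresh samples and fails with probability at most $e^{-\iota}$. Unless a plain average is specified, we use the median of means. For a variable with second moment at most $v$, it attains error $\sqrt{v/n}$ from $O(n\iota)$ draws.

In Algorithm 1, $1/x$ is polynomial in $SH^2/\varepsilon$. For other values of $x$ in Lemmas 5 and 6, add $C\log(H/x)$ to $\iota$ and to the hidden logarithms.

The expected number of estimates and the conditional expected cost of each are polynomially bounded, whatever the earlier outcomes. Hence all estimates succeed with probability $1-\delta$, and failures contribute $\tilde O(1)$ to the expected cost. We argue below on the event that they succeed.

### Proof of Lemma 5

A state that stops at accuracy $\alpha$ has $|D-\theta|\ge13\alpha\ge13x$, and its sign is identified correctly. A state that does not stop has $|D-\theta|<15\alpha$. Over the choice of $\theta$, this inequality has probability at most $120\alpha/\varepsilon$. Taking $\alpha=x$ gives the claims about $B$.

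Accuracy $\alpha$ costs $\tilde O(H^3/\alpha^2)$ samples. The first level costs $\tilde O(H)$, and a later level $\alpha$ is reached with probability at most $\min\{1,240\alpha/\varepsilon\}$. Summing over $\alpha=2^jx$ gives $\tilde O(H^3/(x\max\{x,\varepsilon\}))$ per state. ∎

### Proof of Lemma 6

We treat each base $b$ separately, and abbreviate $V_b,P_b,G_b,r_{\pi_b},\operatorname{Var}_b$ to $V,P,G,r,\operatorname{Var}$. Take $c_2\le1/2$, so that $x\le1$. Define the linear operator
$$\mathcal Lf=\gamma\sum_a(\nu(a)-\pi_b(a))P_af .$$
By (2) and the Bellman equations,
$$\Gamma_b=\text{(a known number)}+\gamma\sum_ae(a)P_aV_o+\mathcal LV. \tag{9}$$

**Step 1: a pilot and short runs.** Use rollouts to find $\hat V\in[0,2H]$ with $|\hat V-V|\le x$ on $B$. A *short run* is a rollout of $\pi_b$ that is cut off on reaching a state $s'\in B$, possibly at time zero, and then pays $\hat V(s')$. Let $v$ be its mean payoff as a function of the starting state.

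We have $v=\hat V$ on $B$ and $v=r+\gamma Pv$ outside $B$. Hence $\|v-V\|\le x$. The residual $\rho=r+\gamma Pv-v$ vanishes outside $B$, and $V=v+G\rho$.

Let $t(s')$ be the expected number of states outside $B$ that a short run from $s'$ visits. For $s\in B$, let $X_s$ be the payoff of a short run from $s'\sim P(s,\cdot)$, and let $\sigma^2(s)$ be its variance. A draw of $X_s$ costs at most $\ell(s)=1+Pt(s)$ expected samples. We claim that
$$G(\mathbf 1_B\ell)\le2H,\qquad G(\mathbf 1_B\sigma^2)\le17H^2. \tag{10}$$

For the first claim, $(I-\gamma P)t=\mathbf 1_{B^c}-\mathbf 1_B\gamma Pt$ and $t\ge0$. So $G(\mathbf 1_B\gamma Pt)\le G\mathbf 1_{B^c}$, and therefore $\gamma G(\mathbf 1_B\ell)\le H$.

For the second claim, suppose first that $\hat V=V$. Call the corresponding variance $\sigma_0^2$, and let $M$ be the second moment of the payoff of a short run. Outside $B$ we have $M=Hr^2+\gamma PM$. On $B$, Jensen's inequality gives $M=V^2\le Hr^2+\gamma(PV)^2$. Since $\sigma_0^2=PM-(PV)^2$,
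$$\gamma\mathbf 1_B\sigma_0^2\le Hr^2+\gamma PM-M .$$
Applying $G$ gives $G(\mathbf 1_B\sigma_0^2)\le8H^2$. The claim follows from $\sigma\le\sigma_0+x$.

We also estimate $\ell(s)$ to within $1/2$ from $\tilde O(H^2)$ runs, and clip the estimate to $[1,H+1]$. This gives $\hat\ell(s)\in[\ell(s)/2,2\ell(s)]$. From now on we condition on $\hat V$ and $\hat\ell$.

**Step 2: estimating the residual.** For $s\in B$, let $\bar X_s$ be the plain average of
$$n(s)=\big\lceil H^3\iota^2/(x^2\hat\ell(s))\big\rceil$$
draws of $X_s$. Set $\hat\rho(s)=r(s)+\gamma\bar X_s-\hat V(s)$ on $B$, and $\hat\rho=0$ elsewhere. Define
$$\eta=\hat\rho-\rho,\qquad f=G\eta,\qquad u=G\hat\rho .$$
Then $v+u=V+f$.

By Bernstein's inequality,
$$|\eta|\lesssim\frac{x}{\sqrt\iota}\,\mathbf 1_B\Big(\sigma\sqrt{\ell/H^3}+\ell/H^2\Big).$$
Cauchy–Schwarz and (10) give $\|f\|\le\|G|\eta|\|\lesssim x/\sqrt\iota$. In particular $\|u\|\lesssim x$.

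Since $\gamma Pf=f-\eta$, we have $\gamma^2\operatorname{Var}f\le\gamma Pf^2-f^2+2\|f\||\eta|$. Applying $G$ yields
$$G\operatorname{Var}f\lesssim x^2/\iota. \tag{11}$$
Centering $P_af$ at $Pf$ and using Lemma 10(a) also gives
$$|\mathcal Lf|\lesssim\sqrt{\Delta\operatorname{Var}f}+x\Delta. \tag{12}$$

**Step 3: estimating (9) with $v+u$ in place of $V$.** Fix $s\in B$ and let $\omega(a)=\nu(a)/\pi_b(a)-1$ on the support of $\pi_b$. By Lemma 10(a), $\sum_a\pi_b(a)\omega(a)^2\le\frac32\Delta$. We estimate three terms.

- *The excess term.* If $e\ne0$, draw $a$ in proportion to $e(a)$, draw a next state, and roll out $\pi_o$. With $\tilde O(H^2/x^2)$ rollouts the error is at most $x\sum_ae(a)\le3x\Delta$.

- *The term $\mathcal Lv$.* Draw $a\sim\pi_b$ and a next state, and multiply the payoff of a short run from there by $\gamma\omega(a)$. The second moment is $O(\Delta H^2)$. With $O(n(s)\iota)$ draws the error is $O(x\sqrt{\Delta\ell/H})$.

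- *The term $\mathcal Lu$.* Draw $a\sim\pi_b$ and a next state. Let $Z$ be the sum of $\hat\rho$ over the states visited by a full rollout of $\pi_b$ from there. As a function of the starting state, $Z$ has mean $u$ and second moment $G(2\hat\rho u-\hat\rho^2)\le H\|u\|^2\lesssim Hx^2$. With $\tilde O(H^2)$ draws of $\gamma\omega(a)Z$ the error is $O(x\sqrt{\Delta/H})$.

Adding these gives an estimate $\hat\Gamma$ with
$$|\hat\Gamma-\Gamma_b-\mathcal Lf|\le w:=Cx\Big(\Delta+\sqrt{\Delta\hat\ell/H}\Big), \tag{13}$$
where $w$ is known to the learner. Since $x\le1$, Steps 1–3 cost $\tilde O(H^3/x^2)$ expected samples per state of $B$.

**Step 4: a lower confidence bound.** Feige's inequality (Feige 2006, Theorem 1) states that a sum of independent nonnegative variables with means at most $1$ is less than its mean plus $1$ with probability at least $1/13$. By shifting and scaling, a sum of independent centered variables bounded in absolute value by $R$ is less than $R$ with probability at least $1/13$.

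We have $\mathcal Lf(s)=\sum_{s'\in B}d(s')\eta(s')$, where $d(s')$ is $\mathcal L$ applied to the column $G(\cdot,s')$ and evaluated at $s$. Since $\sum_a|\nu-\pi_b|\le1$, (10) gives $|d(s')|\le2H/\ell(s')$. Each $\eta(s')$ is a sum of independent centered terms bounded by $2H/n(s')$. So $\mathcal Lf(s)$ is a sum of independent centered terms bounded by $R=8x^2/H$.

Repeat Steps 2 and 3 independently $\lceil13\iota\rceil$ times, obtaining $f_j$ and $\hat\Gamma_j$, and set
$$\underline\Gamma_b=\min_j\hat\Gamma_j-w-R .$$
For each $s\in B$, some $j$ has $\mathcal Lf_j(s)<R$, except with probability $e^{-\iota}$. Then (13) gives $\underline\Gamma_b\le\Gamma_b$.

For the other direction, let $K=\mathbf 1_B\big(x^2\ell/H+\sum_j\operatorname{Var}f_j\big)$. By (10) and (11), $GK\lesssim x^2$. By (12) and (13), on $B$,
$$\Gamma_b-\underline\Gamma_b\le2w+R+\max_j|\mathcal Lf_j|\lesssim x\Delta+\sqrt{\Delta K}+K .$$
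Use the AM–GM inequality and $\tau\le2$. For small $c_2$ we get $\Gamma_b-\underline\Gamma_b\le\tau\Delta/40+C'K/\tau$ with an absolute constant $C'$. Take $k_b=C'K/\tau$. ∎

### Proof of Theorem 7

**First branch.** Here $m=\min\{S,H\}$, and one screening costs $\tilde O(mSH^3/\varepsilon^2)$ by Lemma 5. If $H\le S$, every state of $B$ has $D>\theta-15x\ge\gamma\theta$. If $S<H$, a screening leaves $B$ nonempty with probability at most $120Sx/\varepsilon=1/4$, plus the probability of a failed estimate. The expected number of repetitions is then $O(1)$. In both cases Lemma 3 applies, with $\theta\le\varepsilon$.

**Second branch.** Here $m=\varepsilon/\tau$. Choose $c_0\le\min\{c_1,c_2\}$ with $C_2c_0\le c_1$ and $C_2c_0^2\le c_1/4$. Then $x\le c_0\tau$ and $\kappa=C_2x^2/\tau\le c_1\min\{x,\theta\}$. Lemmas 5 and 6 supply the remaining hypotheses of Theorem 4.

In each round, therefore, no value decreases and $(D-\varepsilon/2)_+$ shrinks to at most $2/3$ of its previous size. Initially $D\le2H$, so $D\le\varepsilon$ at the end.

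The expected size of $B$ is $O(S\min\{1,x/\varepsilon\})$. Screening and certification thus both cost $\tilde O(SH^3/(x\max\{x,\varepsilon\}))$ per round. Finally, $x\max\{x,\varepsilon\}\gtrsim\tau\varepsilon$ whether or not $\tau\le\varepsilon$. The total cost is $\tilde O(SH^3/(\tau\varepsilon))$. ∎

### Proof of Theorem 8

Let $\pi_0$ be uniform, and subtract the constant $\tau H\log A$ from all values. The regularizer becomes the penalty $-\tau\,\mathrm{KL}(\pi\|\pi_0)$. Writing $J^\pi$ for the unregularized value, we have $V^\pi\le J^\pi$ and $V^{\pi_0}=J^{\pi_0}$. Hence
$$U:=J^\pi-J^{\pi_0}\ge V^\pi-V^{\pi_0}.$$
We take $c$ small enough that the parameters below satisfy $g\le1/2$ and $h\le1/8$.

**Loops.** A *loop*, as in Azar, Munos, and Kappen (2013), is a state with reward $1$ that stays in place with probability $p$. Otherwise it moves to an absorbing state with reward $0$. Its value is $1/(1-\gamma p)$. For $p=\gamma$ this equals $\bar v=H/(1+\gamma)\in[H/2,2H/3]$.

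For $p\ge\gamma$, the derivative of the value in $p$ is at least $H^2/8$. Raising a loop to any value in $[\bar v,\bar v+h]$ therefore changes $p$ by at most $8h/H^2\le1/(2H)$. The KL divergence between the transitions of any two such loops is at most $256h^2/H^3$.

We use the change-of-measure inequality (Kaufmann, Cappé, and Garivier 2016, Lemma 1). For two MDPs and any event $\mathcal E$ determined by the output,
$$\sum_{s,a}\mathbb E[N(s,a)]\,\mathrm{KL}\big(P(\cdot|s,a)\,\|\,P'(\cdot|s,a)\big)\ge\mathrm{kl}\big(\Pr(\mathcal E),{\Pr}'(\mathcal E)\big).$$
Here $N(s,a)$ counts samples and $\mathrm{kl}$ is the Bernoulli divergence. We need the following consequence.

$(\ast)$ *Suppose that raising some loops within $[\bar v,\bar v+h]$ lowers the probability of an event from at least $0.11$ to at most $0.01$. Then, in the original MDP, those loops receive $\Omega(H^3/h^2)$ expected samples.*

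**Chains.** A chain has states $s_1,\dots,s_L$ and $L+1$ loops of value $\bar v$, at which all actions are identical. At $s_i$, a set of $\lfloor A/2\rfloor$ actions *continues* to $s_{i+1}$, where $s_{L+1}$ is the last loop. The other actions *exit* to the $i$-th loop.

The uniform policy continues with probability $p_0\in[1/3,1/2]$. Continuing pays $\bar v/H+(1-p_0)g$, and exiting pays $\bar v/H-p_0g$. Both rewards lie in $[0,1]$, and $J^{\pi_0}(s_i)=\bar v$. If $\pi$ continues at $s_i$ with probability $p_i$, then
$$U(s_i)=(p_i-p_0)g+\gamma p_iU(s_{i+1}),\qquad U(s_{L+1})=0. \tag{14}$$
The *null* MDP has $\lfloor(S-1)/(2L+1)\rfloor$ disjoint chains. All remaining states are absorbing with reward $0$.

**Part (b).** Take $L=1$ and $g=6\sqrt{\varepsilon\max\{\varepsilon,\tau\}}$. In one chain, raise the exit loop by $h=2g/\gamma$. This changes the advantage of continuing over exiting from $g$ to $-g$.

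In either MDP, move probability $t=\frac13\sqrt{\varepsilon/\max\{\varepsilon,\tau\}}$ toward the better group of actions. The regularized gain is at least $tg-\frac92\tau t^2\ge\frac32\varepsilon$. So an $\varepsilon$-optimal policy has $U(s_1)>0$. This forces $p_1>p_0$ in the null MDP and $p_1<p_0$ in the modified one. Apply $(\ast)$ to each chain and sum the null expectations to get the first bound.

For $\tau=0$, take instead $S-1$ states at which each action defines its own loop. Action $1$ has value $\bar v+3\varepsilon$, and the others have value $\bar v$. By convexity of $1/(1-\gamma p)$, a mixture of actions has at most the average of their values. So $\varepsilon$-optimality forces $\pi(1|s)\ge2/3$. If another action at $s$ is raised to $\bar v+6\varepsilon$, it forces $\pi(1|s)\le1/3$. Apply $(\ast)$ to each of these $(S-1)(A-1)$ pairs.

**Part (a).** If $m<200$, the claim follows from part (b). Otherwise take $L=\lfloor m/3\rfloor\ge66$ and $g=16\varepsilon/L$. Then $g\ge48\tau$, $g>\varepsilon/m$ and $4g<\varepsilon$. There are $\Omega(S/L)$ chains. Fix one of them.

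Consider the policy that plays uniformly among the continuing actions. It gains $(1-p_0)g-\tau\log(1/p_0)\ge g/4$ per step. Since $\sum_{t<L}\gamma^t\ge L/2$, its gain at $s_1$ is at least $2\varepsilon$. An $\varepsilon$-optimal policy in the null MDP therefore has $U(s_1)\ge\varepsilon>4g$. By (14), this is impossible if all $p_i<3/4$.

Let $I$ be the last index at which the output policy has $p_I\ge3/4$. In the null MDP, $I$ exists with probability at least $0.99$. So for some residue $j$, the event
$$\mathcal E=\{I\text{ exists and }I\equiv j \bmod 9\}$$
has probability at least $0.11$.

Raise by $h=96g$ every exit loop of this chain whose index is congruent to $j$ modulo $9$. Consider any policy in $\mathcal E$. In the null MDP, (14) gives $U(s_{I+1})\le4g$ and $U(s_I)\le5g$.

The modification increases $J^{\pi_0}(s_I)$ by at least $\gamma(1-p_0)h\ge\gamma h/2$. The policy $\pi$ enters a raised loop only by exiting at $s_I$ or by reaching $s_{I+9}$. So $J^\pi(s_I)$ increases by at most
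$$\gamma h\big(\tfrac14+(\tfrac34)^8\big)\le\tfrac38\gamma h .$$
In the modified MDP, therefore,
$$V^\pi(s_I)-V^{\pi_0}(s_I)\le U(s_I)\le5g-\gamma h/8\le-g<-\varepsilon/m .$$
Thus $\mathcal E$ has probability at most $0.01$ there.

By $(\ast)$, this chain receives $\Omega(H^3L^2/\varepsilon^2)$ expected samples in the null MDP. Summing over the chains gives $\Omega(SLH^3/\varepsilon^2)=\Omega(mSH^3/\varepsilon^2)$. ∎

### Proof of Theorem 9

The lower bound follows from the definitions and Theorem 8(a). For the upper bound, compute an $\varepsilon/2$-optimal candidate and merge it with $\pi_0$ at accuracy $\varepsilon/2$. Allow each step failure probability $\delta/2$. Theorem 7 then gives (1).

Claims (i)–(iii) follow by inserting Lemma 2 and Theorem 8(b).

For (iv), apply this procedure repeatedly to the latest policy, using the candidate algorithm of Lemma 2. At stage $k\ge1$, use accuracy $2^{-k}H$ and failure probability $\delta/(2k^2)$. The failure probabilities sum to less than $\delta$. Accuracy $\varepsilon$ is reached after $O(\log(H/\varepsilon))$ stages, each of which satisfies the stated cost bound. ∎
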